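# Impossibility of Explicit Regularization by Denoising: A One-Point Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization by Denoising (RED) uses the residual of an image denoiser as though it were the gradient of a regularizer. Reehorst and Schniter proved that no such regularizer exists when the denoiser has a non-symmetric Jacobian. Their proof quotes the symmetry of second derivatives, whose standard proofs use either second differences or integration. We give a direct proof that uses neither. After a quadratic is subtracted, the supposed regularizer would have a nonzero slope everywhere along a small circle, which is impossible at its lowest point. The denoiser needs to be differentiable at only one image. The same argument determines, to first order, how closely any gradient can match the residual. We also include a short direct proof of Reehorst and Schniter's convergence theorem for proximal-gradient RED.

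## I. Introduction

Suppose that an image $x^0\in\mathbb R^N$ is to be estimated from data $y=Ax^0+e$, with $A$ a known matrix and $e$ noise. Variational methods estimate it by minimizing

$$\ell(x;y)+\lambda\rho(x), \tag{1}$$

where $\ell$ measures disagreement with the data, $\rho$ is a regularizer, and $\lambda>0$. The RED algorithms of Romano, Elad, and Milanfar [1] start from a denoiser $f:\mathbb R^N\to\mathbb R^N$ and are derived from the rule

$$\nabla\rho(x)=x-f(x). \tag{2}$$

When does a regularizer obeying (2) exist? The main theorem of Reehorst and Schniter [2, Thm. 1] says that there is none if the Jacobian of $f$ is non-symmetric. Their experiments show that this covers widely used denoisers, including non-local means, BM3D, TNRD, and DnCNN.

The proof in [2] delegates the work to a textbook theorem: a conservative vector field has a symmetric Jacobian. Our aim is to simplify the whole argument, including that step. Beyond the rules of differentiation, we use only two facts: a continuous function on a circle has a minimum, and a differentiable one has zero slope there.

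Section II reviews the existing proofs. Section III gives the new proof, compares it with them, and derives a quantitative version. Section IV treats the remaining theorem of [2], on convergence, and Section V concludes.

## II. Background

Nothing in this section is used in our proofs. To describe the earlier arguments, suppose that

$$\nabla\rho(x+w)=b+Hw+o(\|w\|)\qquad(w\to0). \tag{3}$$

The task is to show that $H=H^\top$. In this generality, with no continuity assumed of second derivatives, the statement is known as Young's theorem [3, Thm. 12.12]. See [4] for its history.

### A. The Proof by Conservative Fields

Reehorst and Schniter observe that (2) makes $f$ the gradient of $\frac12\|x\|^2-\rho(x)$, and then cite [5, Thms. 4.3.8 and 4.3.10]. As they point out, conservative fields had already appeared in the analysis of plug-and-play methods [6].

### B. The Rectangle Proof

The standard proof of Young's theorem introduces the second difference

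$$\Delta(t)=\rho(x+te_i+te_j)-\rho(x+te_i)-\rho(x+te_j)+\rho(x),$$

where $e_i,e_j$ are coordinate vectors. The mean value theorem, applied to $s\mapsto\rho(x+se_i+te_j)-\rho(x+se_i)$, supplies $\xi\in(0,t)$ with

$$
\begin{aligned}
\Delta(t)&=t\big[\partial_i\rho(x+\xi e_i+te_j)-\partial_i\rho(x+\xi e_i)\big]\\
&=t\big[(b_i+\xi H_{ii}+tH_{ij})-(b_i+\xi H_{ii})+o(t)\big]\\
&=t^2H_{ij}+o(t^2).
\end{aligned}
$$

The same steps with $i$ and $j$ exchanged give $\Delta(t)=t^2H_{ji}+o(t^2)$, and the two expansions are compared. This is the proof in [7], where it is attributed to Dieudonné. Arora, Browne, and Daners [8, Thm. 5.1] simplify its presentation using Carathéodory's slope functions, but retain the second difference and the mean value step.

### C. The Circulation Proof

Another approach starts from the fact that a gradient integrates to zero around a loop. It is usually completed with Green's or Stokes' theorem [9, Sec. 6.3], [10], under stronger smoothness assumptions. If $\nabla\rho$ is continuous, one can instead insert (3) into the integral around a circle of radius $r$ and evaluate the resulting trigonometric integrals. This gives $0=\pi r^2(H_{ji}-H_{ij})+o(r^2)$.

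The circulation proof is the closest relative of ours. Its underlying picture, that a closed path cannot go uphill all the way, is folklore. Splitting a linear field into a gradient and a skew part is also classical (see [11] for a modern treatment). Our contribution is to make this split first, so that the picture becomes a proof that can be checked at a single point. We have not seen this argument in print, although one so elementary may have been noticed before.

## III. Impossibility of Explicit Regularization

### A. Preliminaries

The denoiser $f$ is *differentiable at* $x$, with Jacobian $Jf(x)$, if

$$f(x+w)=f(x)+Jf(x)\,w+o(\|w\|)\qquad(w\to0). \tag{4}$$

In [2], this is assumed at every point of an open set $\mathcal X$ of images. We need it only at one point where the Jacobian is non-symmetric.

We write

$$R=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$$

for the quarter turn of the plane. The vector $Rw$ has the same length as $w$ and is tangent at $w$ to the circle centered at the origin. Every $2\times2$ matrix $H$ equals $S+aR$, where $S=\frac12(H+H^\top)$ and $a=\frac12(H_{21}-H_{12})$.

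### B. The One-Point Proof

**Theorem 1 (Impossibility [2]).** *Let $f$ be differentiable at $x$, with $Jf(x)\ne Jf(x)^\top$. Then no differentiable function $\rho$ satisfies $\nabla\rho(z)=z-f(z)$ for all $z$ near $x$.*

*Proof.* Suppose that $\rho$ does. By (4), the expansion (3) holds with $b=x-f(x)$ and $H=I-Jf(x)$. Choose $i,j$ with $H_{ij}\neq H_{ji}$ and hold all other pixels fixed. This reduces (3) to the case $N=2$, where $H=S+aR$ with $S$ symmetric and $a\ne0$. The function

$$\varphi(w)=\rho(x+w)-b^\top w-\tfrac12w^\top Sw$$

then has gradient $\nabla\varphi(w)=aRw+o(\|w\|)$.

Let $w$ minimize $\varphi$ on the circle $\|w\|=r$. The slope of $\varphi$ along the circle vanishes there, so

$$0=(Rw)^\top\nabla\varphi(w)=ar^2+o(r^2).$$

This is false for small $r>0$. ∎

Theorem 1 assumes no homogeneity of $f$, continuity of $Jf$, or convexity of $\rho$. It excludes a regularizer on every neighborhood of $x$, and hence on $\mathcal X$. It therefore contains [2, Thm. 1], where the potentials are continuously differentiable.

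*Remark.* The conclusion persists if $\nabla\rho$ means only the vector of partial derivatives, with no differentiability assumed. In that case, order the two pixels so that $a<0$, and let $w$ minimize $\varphi$ on the boundary of $[-r,r]^2$. The minimum exists because $\varphi$ is differentiable along each side. Leave $w$ counterclockwise along a side with outward unit normal $n$. The direction of travel $Rn$ is parallel to a coordinate axis, so

$$0\le (Rn)^\top\nabla\varphi(w)=a\,n^\top w+o(r)=ar+o(r),$$

which is again false for small $r$.

### C. Comparison with Earlier Proofs

Table I lists what each argument requires once the citation in [2] is replaced by a proof.

**Table I. Ingredients of the three proofs**

| | Rectangle | Circulation | Section III-B |
|---|---|---|---|
| Objects introduced | A second difference and two one-variable differences | A line integral | $\rho$ minus a quadratic |
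| Analytic tool | Mean value theorem, once in each direction | Integration and the fundamental theorem of calculus | Zero slope at a minimum, once |
| Points at which (3) is used, per scale | Four | The entire loop | One |
| Final step | Cancel terms and compare two expansions | Evaluate trigonometric integrals | $(Rw)^\top Rw=r^2$ |

The classical proofs are already short, so the gain is mainly in logical structure and prerequisites. The mean value theorem is itself proved by subtracting a linear function and examining an extremum. The rectangle proof thus performs that maneuver twice and then reconciles the results through $\Delta(t)$. Our proof performs it once, with a quadratic, and the resulting equation is the contradiction.

### D. Distance to the Nearest Gradient

Because the proof locates a point where (2) must fail, it also measures the failure. Write $g(z)=z-f(z)$ and, for small $r>0$, define

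$$
\begin{aligned}
E(r)&=\inf_\rho\ \sup_{\|w\|\le r}\|g(x+w)-\nabla\rho(x+w)\|,\\
\varepsilon(r)&=\sup_{\|w\|\le r}\|f(x+w)-f(x)-Jf(x)w\|.
\end{aligned}
$$

The infimum is over functions differentiable near the closed ball of radius $r$ about $x$. By (4), $\varepsilon(r)=o(r)$.

**Theorem 2 (Size of the mismatch).** *Let $f$ be differentiable at $x$, and let $\kappa$ be the spectral norm of $\frac12\big(Jf(x)-Jf(x)^\top\big)$. Then $|E(r)-\kappa r|\le\varepsilon(r)$.*

*Proof.* Write $I-Jf(x)=S+K$ with $S$ symmetric and $K$ skew-symmetric, so that $\|K\|_2=\kappa$. Put $q(w)=g(x)^\top w+\frac12w^\top Sw$. Then

$$\|g(x+w)-\nabla q(w)-Kw\|\le\varepsilon(r)\qquad(\|w\|\le r). \tag{5}$$

Choosing $\rho(x+w)=q(w)$ gives $E(r)\le\kappa r+\varepsilon(r)$.

For the lower bound we may assume $\kappa>0$. Take a unit vector $u$ with $\|Ku\|=\kappa$, and set $v=Ku/\kappa$. Skew-symmetry makes $u,v$ orthonormal. The circle $w=r(u\cos\theta+v\sin\theta)$ has unit tangent $\tau=-u\sin\theta+v\cos\theta$, and $\tau^\top Kw=\kappa r$ for every $\theta$.

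Given any $\rho$, let $w$ minimize $\rho(x+w)-q(w)$ on this circle. There $\tau^\top\nabla\rho(x+w)=\tau^\top\nabla q(w)$, so (5) yields

$$\tau^\top\big(g(x+w)-\nabla\rho(x+w)\big)\ge\kappa r-\varepsilon(r).\qquad\blacksquare$$

Thus, to first order, no regularizer matches the residual better than the quadratic obtained by discarding the skew part of the Jacobian.

## IV. Convergence of RED-PG

In the absence of an objective function, [2] studies RED algorithms as fixed-point iterations. Its proximal-gradient algorithm, RED-PG, is $x_{k+1}=T(x_k)$, where

$$T(x)=\arg\min_z\Big\{\ell(z)+\frac{\lambda L}{2}\|z-v(x)\|^2\Big\},\qquad v(x)=\frac{f(x)+(L-1)x}{L},$$

and $\ell(z)$ abbreviates $\ell(z;y)$.

The convergence proof in [2, Thm. 2] cites three results: averagedness of proximal maps, a composition rule, and convergence of Mann iterations. One inequality can replace them. We include this for completeness and claim no new idea. The inequality is the special case needed here of the Ogura–Yamada composition bound (see [12]), and the last paragraph of the proof is the usual Fejér-monotonicity argument [13, Ch. 5].

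**Theorem 3 (Convergence [2]).** *Let $\ell$ be proper, convex, and continuous, let $f$ be non-expansive (that is, $1$-Lipschitz), and let $L>1$. If $T$ has a fixed point, then every RED-PG sequence converges to a fixed point of $T$.*

*Proof.* Let $p=T(x)$ and $p'=T(x')$. Compare the minimizer $p$ with $p+s(p'-p)$, use the convexity of $\ell$, and let $s\downarrow0$. This gives

$$\lambda L\,(v(x)-p)^\top(p'-p)\le\ell(p')-\ell(p).$$

Add the same inequality with $x$ and $x'$ exchanged. With $c=p-p'$ and $d=x-x'$, the result is $\|c\|^2\le c^\top(v(x)-v(x'))$. Since $f$ is non-expansive,

$$
\begin{aligned}
2L\|c\|^2&\le2(L-1)c^\top d+2\|c\|\|d\|\\
&\le L\big(\|c\|^2+\|d\|^2\big)-(L-1)\|d-c\|^2.
\end{aligned}
$$

Equivalently,

$$\|c\|^2+\Big(1-\frac1L\Big)\|d-c\|^2\le\|d\|^2. \tag{6}$$

In particular, $T$ is continuous.

For any fixed point $x_\star$, taking $x=x_k$ and $x'=x_\star$ in (6) shows that $\|x_k-x_\star\|$ is non-increasing and that $\sum_k\|x_{k+1}-x_k\|^2<\infty$. Hence $(x_k)$ is bounded and has a cluster point $\bar x$, and $T(x_k)-x_k\to0$. By continuity, $T(\bar x)=\bar x$. The distances $\|x_k-\bar x\|$ are therefore non-increasing. They tend to zero along a subsequence, so $x_k\to\bar x$. ∎

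## V. Conclusion

The impossibility theorem of Reehorst and Schniter follows from first-order optimality at a single point. A quadratic absorbs the symmetric part of the residual's Jacobian. In a plane of two pixels, what remains is a multiple of a quarter turn, and this multiple must vanish because the gradient is radial at the lowest point of each circle. The proof needs no second differences, mean value theorem, or integration. It also shows that, on a ball of radius $r$, the least possible error in the RED gradient rule is $\frac r2\|Jf(x)-Jf(x)^\top\|_2+o(r)$.
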